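\documentclass[11pt]{article}
\usepackage{a4,amsfonts,amssymb,amsmath}

\def\beginpf{\noindent{\bf Proof:\quad}}
\def\endpf{\hfill\rule{2.2mm}{2.2mm}\vspace{1ex}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\LL{\mathcal L}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\newcommand{\re}{\mathop{\rm Re}\nolimits}

\title{Laplace--Carleson embeddings and weighted admissibility without a sector condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the measures $\mu$ on the right half-plane for which the Laplace transform maps $L^2_w(0,\infty)$ into $L^q(\mu)$, $1<q\le2$. The weight need not be monotone: it is only required to be comparable at comparable points and to have $1/w$ integrable at $0$. Next, for $q=2$ and $w(t)=t^\alpha$, $0<\alpha<1$, we show that the reproducing kernel test is sufficient for all measures on a given set if and only if that set lies within bounded hyperbolic distance of an interpolating sequence. Finally, for $q=2$, we determine the weights of our class for which the masses of Carleson squares decide boundedness. Each result gives a criterion for weighted admissibility of scalar-input diagonal systems.
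\end{abstract}

{\bf 2020 Subject Classification.} 30E05, 42B25, 44A10, 47D06, 93B28.

\section{Introduction}

This paper is concerned with the embedding
\[
\LL:L^2_w(0,\infty)\to L^q(\CC_+,\mu),\qquad \LL f(z)=\int_0^\infty e^{-tz}f(t)\,dt,
\]
which governs weighted admissibility for diagonal semigroups. Jacob, Partington and Pott \cite{jpp14} treat two cases, both with $q=2$. In the first, $w$ is a decreasing weight coming from a Zen space. In the second, which is their new embedding theorem, $w(t)=t^\alpha$ with $0<\alpha<1$ and $\mu$ is supported in a sector. We remove the sector, pass to a class of weights that contains both cases, and find out exactly how far the simple tests of \cite{jpp14} remain valid.

In Section \ref{sec:reg} we characterise boundedness for arbitrary measures, $1<q\le2$, and all weights that are regular in the sense of (\ref{eq:reg}) below. Section \ref{sec:sets} returns to $q=2$ and $w(t)=t^\alpha$, and replaces the sector by a condition on the support which is necessary and sufficient for the kernel test to work. For the damped Schr\"odinger equation, for example, the resolvent test works precisely when $\alpha\le1/2$. In Section \ref{sec:box} we describe the regular weights for which a Carleson square condition suffices when $q=2$. This answers a question of Kucik \cite{kucik1}.

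\section{Admissibility for regular weights}\label{sec:reg}

Let $A$ be a diagonal operator on $\ell^q$ with eigenvalues $(\lambda_k)$, $\re\lambda_k<0$, and let $(T(t))_{t\ge0}$ be its semigroup. A scalar control operator $B$ for the system $\dot x=Ax+Bu$ is a sequence $(b_k)$ with $(b_k/(1-\lambda_k))\in\ell^q$. Write $L^2_w=L^2((0,\infty),w(t)\,dt)$. Then $B$ is {\em $L^2_w$-admissible} if, for some $m_0>0$,
\[
\left\|\int_0^\infty T(t)Bu(t)\,dt\right\|_{\ell^q}\le m_0\|u\|_{L^2_w}\qquad(u\in L^2_w).
\]
The $k$th coordinate of the integral is $b_k\LL u(-\lambda_k)$. Thus admissibility means that $\LL:L^2_w\to L^q(\mu)$ is bounded for $\mu=\sum_k|b_k|^q\delta_{-\lambda_k}$; see \cite[Theorem 2.1]{jpp14}.

We call a measurable $w:(0,\infty)\to(0,\infty)$ {\em regular} if, for some $N\in\NN$,
\begin{equation}\label{eq:reg}
2^{-N}\le\frac{w(t)}{w(s)}\le2^N\quad(0<s\le t\le2s),\qquad\mbox{and}\qquad\int_0^1\frac{dt}{w(t)}<\infty.
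\end{equation}
The second condition is needed for $\LL$ to be defined on $L^2_w$. The powers $t^\alpha$, $\alpha<1$, are regular. So are the Zen weights $2\pi\int e^{-2rt}d\tilde\nu(r)$ of \cite{jpp13,jpp14}, where $\tilde\nu[0,2r)\le C\tilde\nu[0,r)$, and the finite sums $\sum_{n\ge0}t^{2n}w_n(t)$, with Zen weights $w_n$, studied in \cite{kucik1,kucik2}. Another example is the weight equal to $1$ for $t\le e$ and to $t^{(\sin\log\log t)/2}$ for $t>e$, which passes infinitely often between Bergman and Dirichlet behaviour. Throughout,
\[
\sigma=1/w,\qquad V(t)=\int_0^t\sigma(s)\,ds .
\]
By (\ref{eq:reg}), $t\sigma(t)\lesssim V(t)$. Implied constants in this section depend only on $N$ and $q$.

We write $z=x+iy$. For a bounded interval $I\subset\RR$, the Carleson square and its right half are
\[
Q_I=\{z:y\in I,\ 0<x\le|I|\},\qquad T_I=\{z\in Q_I:x>|I|/2\}.
\]
For $j=0,1$ let $\cD^j$ be the dyadic grid of intervals $2^n([k,k+1)+(-1)^nj/3)$, $n,k\in\ZZ$, and put $\cD=\cD^0\cup\cD^1$. At level $2^n$ the endpoints of the two grids are at least $2^n/3$ apart. Hence any interval of length less than $2^n/3$ lies in a member of $\cD$ of length $2^n$ (the familiar one-third trick).

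For a finite complex measure $\nu$ on $\CC_+$ put
\[
\hat\nu(t)=\int e^{-tz}\,d\nu(z),\qquad\cE(\nu)=\int_0^\infty|\hat\nu(t)|^2\sigma(t)\,dt .
\]
If $\mu\ge0$ is finite on Carleson squares, define, with $0/0=0$,
\[
\cM(z)=\sup_{I\in\cD,\ z\in Q_I}\frac{\cE(\mu|_{Q_I})}{\mu(Q_I)},\qquad
m(z)=\sup_{I\in\cD,\ z\in Q_I}\frac{\sigma(1/|I|)}{|I|}\,\mu(Q_I).
\]
If $c$ is the centre of $I$, $z\in Q_I$ and $t\le1/|I|$, then $\re(e^{itc}e^{-tz})\ge e^{-1}\cos\frac12$. Therefore
\begin{equation}\label{eq:lower}
\mu(Q_I)^2\,V(1/|I|)\lesssim\cE(\mu|_{Q_I}),\qquad\mbox{and so}\qquad m\lesssim\cM .
\end{equation}

\begin{theorem}\label{thm:main}
Let $w$ be a regular weight and $\mu$ a positive Borel measure on $\CC_+$. Let $1<q\le2$ and $\gamma=q/(2-q)\in(1,\infty]$. The following are equivalent.
\begin{enumerate}
\item The embedding $\LL:L^2_w\to L^q(\CC_+,\mu)$ is bounded.
\item The measure $\mu$ is finite on Carleson squares, and $\cM\in L^\gamma(\mu)$.
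\end{enumerate}
In this case $\|\LL\|^2\asymp\|\cM\|_{L^\gamma(\mu)}$. For $q=2$ a further equivalent condition is:
\begin{enumerate}\setcounter{enumi}{2}
\item There is $\kappa>0$ such that, for every bounded interval $I$, $\mu(Q_I)<\infty$ and
\[
\int_0^\infty\left|\int_{Q_I}e^{-tz}\,d\mu(z)\right|^2\frac{dt}{w(t)}\le\kappa\,\mu(Q_I).
\]
\end{enumerate}
\end{theorem}

The first step is to replace $\cE$ by a square function with compactly supported kernels. For a finite measure $\eta$ on $\RR$ let $\hat\eta(t)=\int e^{-ity}d\eta(y)$. Plancherel's theorem, applied to $\eta*\tau\chi_{[0,1/\tau]}$, gives Gallagher's inequality \cite{gallagher}
\begin{equation}\label{eq:gal}
\int_0^\tau|\hat\eta(t)|^2dt\lesssim\tau\sum_I|\eta|(I)^2,
\end{equation}
where $I$ runs through a partition of $\RR$ into intervals of length $1/\tau$.

Let $\psi$ be the derivative of order $N+1$ of a non-zero, even, non-negative function in $C_c^\infty(-1,1)$. Then $|\hat\psi|\gtrsim1$ on $[\frac12,1]$, and $|\hat\psi(t)|\lesssim\min(t,1/t)^{N+1}$ for $t>0$. For $r>0$ put $\psi_r(y)=r^{-1}\psi(y/r)$ and $H_r=(\frac1{2r},\frac1r]$, and let $\nu_r$ be the image of $\nu|_{\{x\le r\}}$ under $z\mapsto y$. Sums over $r$ will always be over $r\in2^\ZZ$. Define
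\[
\cE_0(\nu)=\sum_r\sigma(1/r)\int_{H_r}|\hat\nu_r(t)|^2dt,\qquad
\cS(\nu)=\sum_r\sigma(1/r)\|\psi_r*\nu_r\|^2_{L^2(\RR)} .
\]

\begin{lemma}\label{lem:loc}
Let $w$ be regular, $\mu$ finite on Carleson squares, and $g\in L^1(\mu)$ real. With $\nu=g\mu$ and $R=\int mg^2\,d\mu$,
\[
\cE(\nu)+R\asymp\cE_0(\nu)+R\asymp\cS(\nu)+R .
\]
\end{lemma}

\beginpf
We first show that, for $a>0$,
\begin{equation}\label{eq:Da}
D(a):=\sum_r\sigma(1/r)\int_{H_r}|\hat\nu_{ar}-\hat\nu_r|^2dt\lesssim(1+a)^{N+1}(1+|\log a|)\,R .
\end{equation}
Up to sign, $\nu_{ar}-\nu_r$ is the projection of the part of $\nu$ in the strip $G_r=\{\min(1,a)r<x\le\max(1,a)r\}$. Let $b$ be the least power of $2$ with $b\ge\max(1,a)$. If $I\in\cD^0$ has length $r$, then $G=\{z\in G_r:y\in I\}$ lies in $Q_{I'}$, where $I'$ is the ancestor of $I$ of length $br$. By Cauchy--Schwarz and (\ref{eq:reg}),
\[
\frac{\sigma(1/r)}r|\nu|(G)^2\le b^{N+1}\frac{\sigma(1/|I'|)}{|I'|}\mu(Q_{I'})\int_Gg^2d\mu\le b^{N+1}\int_Gmg^2d\mu .
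\]
A point lies in at most $1+|\log_2a|$ of the strips, so (\ref{eq:Da}) follows from (\ref{eq:gal}).

By Fubini's theorem, $\hat\nu(t)=\int_0^\infty tre^{-tra}\,\hat\nu_{ar}(t)\,da$. The function $a\mapsto tre^{-tra}$ is a probability density, and it is at most $e^{-a/2}$ when $t\in H_r$. Jensen's inequality gives
\[
\sum_r\sigma(1/r)\int_{H_r}|\hat\nu-\hat\nu_r|^2dt\le\int_0^\infty e^{-a/2}D(a)\,da\lesssim R .
\]
As $\sigma\asymp\sigma(1/r)$ on $H_r$, this proves the first equivalence.

Since $\nu$ is real, $\cS(\nu)=\frac1\pi\sum_r\sigma(1/r)\int_0^\infty|\hat\psi(rt)\hat\nu_r(t)|^2dt\gtrsim\cE_0(\nu)$. Conversely, for $t\in H_\rho$ and $r=2^j\rho$ we have $\sigma(1/r)|\hat\psi(rt)|^2\lesssim2^{-(N+2)|j|}\sigma(1/\rho)$. Hence, by (\ref{eq:Da}),
\[
\cS(\nu)\lesssim\sum_{j\in\ZZ}2^{-(N+2)|j|}\big(\cE_0(\nu)+D(2^j)\big)\lesssim\cE_0(\nu)+R .
\]
\endpf

\noindent{\bf Proof of Theorem \ref{thm:main}:\quad}
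If $c$ is the centre of $I$, the Laplace transform of $e^{ict}\chi_{H_{|I|}}(t)$ is bounded away from zero on $Q_I$. So we may assume throughout that $\mu$ is finite on Carleson squares. The identity $\int(\LL f)g\,d\mu=\int_0^\infty f\,\widehat{g\mu}\,dt$ shows that (1) implies
\begin{equation}\label{eq:dual}
\cE(g\mu)\le C\|g\|^2_{L^{q'}(\mu)}
\end{equation}
with $C=\|\LL\|^2$, for bounded $g$ of bounded support. Conversely, (\ref{eq:dual}) for bounded real $g$ with compact support in $\CC_+$ implies $\|\LL\|^2\lesssim C$. Note that $q'=2\gamma'$. Let $\langle g\rangle_I$ be the $\mu$-average of $g$ on $Q_I$, and $M_\mu g=\sup_{I\in\cD}\langle|g|\rangle_I\chi_{Q_I}$. The squares of one grid are nested or disjoint, so $M_\mu$ is bounded on $L^p(\mu)$ for $p>1$.

\medskip
(2) $\Rightarrow$ (1). By H\"older's inequality it is enough to prove
\begin{equation}\label{eq:master}
\cE(g\mu)\lesssim\int\big(g^2+(M_\mu g)^2\big)\cM\,d\mu
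\end{equation}
for bounded real $g$ of compact support. By Lemma \ref{lem:loc} and (\ref{eq:lower}) we may replace $\cE$ by $\cS$ here. For $I\in\cD$ put $r=|I|/8$ and $U_I=\{\xi:[\xi-r,\xi+r]\subset I\}$. For $\xi\in U_I$ the function $\phi_{I,\xi}(z)=\psi_r(\xi-y)\chi_{(0,r]}(x)$ vanishes outside $Q_I$. For each $r$ the sets $U_I$ cover $\RR$, and so
\begin{equation}\label{eq:S}
\cS(g\mu)\le\sum_{I\in\cD}\sigma(8/|I|)\int_{U_I}\left|\int\phi_{I,\xi}\,g\,d\mu\right|^2d\xi .
\end{equation}

We treat the two grids separately, and all intervals now belong to one of them. We use the following form of Carleson's lemma. If $c_J\ge0$, and $\omega$ is a positive measure with $\sum_{J\subset I}c_J\le\omega(Q_I)$ for all $I$, then
\begin{equation}\label{eq:carl}
\sum_Jc_J\inf_{Q_J}h\le\int h\,d\omega\qquad(h\ge0).
\end{equation}
Indeed, for a finite family of intervals with $\inf_{Q_J}h>\lambda$, passing to its maximal members gives $\sum c_J\le\omega\{h>\lambda\}$; now integrate in $\lambda$.

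If $J'$ and $J''$ are the halves of $J$, set
\[
\Delta_Jg=g\chi_{T_J}+\langle g\rangle_{J'}\chi_{Q_{J'}}+\langle g\rangle_{J''}\chi_{Q_{J''}}-\langle g\rangle_J\chi_{Q_J}.
\]
This function has $\mu$-integral zero and is constant on $Q_{J'}$ and on $Q_{J''}$. Hence the $\Delta_Jg$ are orthogonal in $L^2(\mu)$. On $Q_I$ we have $g=\langle g\rangle_I+\sum_{J\subset I}\Delta_Jg$, a finite sum, and thus $\sum_{J\subset I}\|\Delta_Jg\|_2^2\le\int_{Q_I}g^2d\mu$.

The oscillation of $\phi_{I,\xi}$ on $Q_J$ is $\lesssim|J|/|I|^2$ for every $J\subset I$. For $|J|\le r$ this follows from the bound on $\psi_r'$, and for $|J|>r$ from the bound on $\psi_r$. Since $\sum_{J\subset I}\frac{|J|}{|I|}\mu(Q_J)\le2\mu(Q_I)$, we obtain
\begin{align*}
\left|\int\phi_{I,\xi}\,(g-\langle g\rangle_I)\,d\mu\right|^2
&\lesssim\frac1{|I|^2}\Big(\sum_{J\subset I}\frac{|J|}{|I|}\mu(Q_J)^{1/2}\|\Delta_Jg\|_2\Big)^2\\
&\lesssim\frac{\mu(Q_I)}{|I|^2}\sum_{J\subset I}\frac{|J|}{|I|}\|\Delta_Jg\|_2^2 .
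\end{align*}
By (\ref{eq:carl}), the contribution of these terms to (\ref{eq:S}) is at most a constant times
\[
\sum_J\|\Delta_Jg\|_2^2\sum_{I\supset J}\frac{|J|}{|I|}\,\frac{\sigma(1/|I|)}{|I|}\mu(Q_I)
\le2\sum_J\|\Delta_Jg\|_2^2\inf_{Q_J}m\le2\int mg^2d\mu .
\]
What remains is $\sum_Ia_I\langle g\rangle_I^2$, where $a_I=\sigma(8/|I|)\int_{U_I}|\int\phi_{I,\xi}\,d\mu|^2d\xi$. For $J\subset I$ the number $a_J$ depends only on $\mu|_{Q_I}$, and the sets $U_J$ of one scale are disjoint. By Lemma \ref{lem:loc},
\[
\sum_{J\subset I}a_J\le\cS(\mu|_{Q_I})\lesssim\cE(\mu|_{Q_I})+\int_{Q_I}m\,d\mu\lesssim\int_{Q_I}\cM\,d\mu .
\]
So (\ref{eq:carl}) gives $\sum_Ia_I\langle g\rangle_I^2\lesssim\int(M_\mu g)^2\cM\,d\mu$. This proves (\ref{eq:master}).

\medskip
(1) $\Rightarrow$ (2). For $q=2$, taking $g=\chi_{Q_I}$ in (\ref{eq:dual}) gives (3), and (3) gives $\cM\le\kappa$. Let $q<2$. Restricting the supremum defining $\cM$ to finitely many squares $Q_j$ of positive measure produces a function
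\[
\cM_0=\sum_j\frac{\cE(\mu|_{Q_j})}{\mu(Q_j)}\chi_{E_j},
\]
with disjoint sets $E_j\subset Q_j$. Given $0\le\varphi\in L^{\gamma'}(\mu)$, put $c_j=\mu(Q_j)^{-1}\int_{E_j}\varphi\,d\mu$. With independent random signs $\varepsilon_j$, (\ref{eq:dual}) and Khinchine's inequality yield
\[
\int\cM_0\varphi\,d\mu=\sum_jc_j\cE(\mu|_{Q_j})=\mathbb E\,\cE\Big(\sum_j\varepsilon_jc_j^{1/2}\mu|_{Q_j}\Big)\lesssim\|\LL\|^2\Big\|\sum_jc_j\chi_{Q_j}\Big\|_{\gamma'} .
\]
For $h\ge0$ we have $\int h\sum_jc_j\chi_{Q_j}d\mu\le\int\varphi M_\mu h\,d\mu\lesssim\|\varphi\|_{\gamma'}\|h\|_\gamma$. Thus $\|\cM_0\|_\gamma\lesssim\|\LL\|^2$, and monotone convergence completes the proof.
\endpf

For diagonal systems the theorem reads as follows.

\begin{corollary}
Let $w$ be regular, $1<q\le2$, and let $A$ and $B$ be as above. Then $B$ is $L^2_w$-admissible if and only if $\mu=\sum_k|b_k|^q\delta_{-\lambda_k}$ satisfies condition (2) of Theorem \ref{thm:main}. For $q=2$ this holds if and only if there is $\kappa>0$ such that, for all bounded intervals $I$,
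\[
\int_0^\infty\Big|\sum_{-\lambda_k\in Q_I}|b_k|^2e^{\lambda_kt}\Big|^2\frac{dt}{w(t)}\le\kappa\sum_{-\lambda_k\in Q_I}|b_k|^2<\infty .
\]
\end{corollary}

\begin{remark}{\rm
For Zen weights and $q=2$ a characterisation is in \cite{jpp13}. For $t^\alpha$, $0<\alpha<1$, Theorem \ref{thm:main} is a half-plane form of known results on Dirichlet-type spaces: see \cite{steg,ks,ars} for $q=2$, and \cite{cov} for the corresponding trace inequalities with $q<2$. Those results reduce the problem to a positive kernel, whereas $\cE$ retains the cancellation, which is what allows all regular weights to be treated together. For the weights $\sum t^{2n}w_n$, Kucik \cite{kucik1,kucik2} gave separate necessary and sufficient conditions. The splitting into a paraproduct and a martingale part comes from two-weight and non-homogeneous $T1$ theory for square functions \cite{ntv,mm,ll}. For randomised testing when the exponents differ from $2$, compare \cite{vuo}.}
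\end{remark}

\begin{remark}{\rm
The first condition in (\ref{eq:reg}) cannot be omitted. Let $w(t)=|t-1|^{1/2}$ and let $\mu$ be arc length on $\re z=1$. Then $\mu(Q_I)=0$ for $|I|<1$. Otherwise $\mu(Q_I)=|I|$ and $|\int_{Q_I}e^{-tz}d\mu|\le e^{-t}\min(|I|,2/t)$, so (3) holds. But $\int|\LL f|^2d\mu=2\pi\int_0^\infty|f|^2e^{-2t}dt$, so (1) fails.}
\end{remark}

\section{Admissibility for non-analytic semigroups}\label{sec:sets}

In this section $q=2$, $w(t)=t^\alpha$ with $0<\alpha<1$, and $d=1-\alpha$. We call $\mu$ an {\em embedding measure} if $\LL:L^2_w\to L^2(\mu)$ is bounded. The space $\LL L^2_w$ has reproducing kernel $\Gamma(d)(z+\bar\lambda)^{-d}$, which is the transform of $t^{-\alpha}e^{-\bar\lambda t}$. Boundedness on these functions is the {\em kernel test}
\begin{equation}\label{eq:test}
\int_{\CC_+}\frac{d\mu(z)}{|z+\bar\lambda|^{2d}}\le\frac\kappa{(\re\lambda)^d}\qquad(\lambda\in\CC_+).
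\end{equation}
It is equivalent, with a change of constant, to
\begin{equation}\label{eq:boxd}
\mu(Q_I)\le\kappa|I|^d\qquad\mbox{for all intervals }I .
\end{equation}
For one direction take $\lambda$ to be the centre of $Q_I$. For the other, split the integral according to the dyadic size of $|z+\bar\lambda|/\re\lambda$.

\begin{theorem}[from Theorem 3.11 in \cite{jpp14}]\label{thm:jpp}
A positive Borel measure supported in a sector $|\arg z|<\theta<\pi/2$ is an embedding measure if and only if it satisfies (\ref{eq:test}) for $\lambda>0$.
\end{theorem}

Related results for analytic semigroups are in \cite{hlm}. For general measures the test is known to be insufficient \cite{steg,wynn}. We determine the supports on which it is sufficient.

A sequence $z_j=x_j+iy_j$ in $\CC_+$ is {\em separated} if the hyperbolic distances between its terms are bounded below. It is {\em interpolating} if the normalised kernels at the $z_j$ form a Riesz sequence in $\LL L^2_w$, that is, $\cE(\sum c_j\delta_{z_j})\asymp\sum|c_j|^2x_j^{-d}$ for finite sums. Under the Cayley transform the Gram matrix of these kernels becomes, up to unimodular diagonal factors, that of the normalised kernels $(1-a\bar b)^{-d}$ on the disc. We may therefore use the following result, which goes back to Bishop, Marshall--Sundberg and B\"oe.

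\begin{theorem}[see Theorem 1.1 and Remark 3.3 in \cite{ahmr}]\label{thm:int}
A sequence $(z_j)$ is interpolating if and only if it is separated and $\sum_jx_j^d\delta_{z_j}$ is an embedding measure.
\end{theorem}

A {\em net} in $\Omega\subset\CC_+$ is a separated sequence in $\Omega$ from which the points of $\Omega$ have uniformly bounded hyperbolic distance. Any maximal $1$-separated subset is a net.

\begin{theorem}\label{thm:sets}
Let $0<\alpha<1$, $d=1-\alpha$, let $\Omega\subset\CC_+$ be a Borel set, and let $(z_j)$ be a net in $\Omega$. The following are equivalent.
\begin{enumerate}
\item Every positive measure carried by $\Omega$ that satisfies (\ref{eq:test}) is an embedding measure.
\item Every positive measure carried by $\Omega$ with $\sup_I\mu(T_I)/|I|^d<\infty$ is an embedding measure.
\item There is $\kappa>0$ such that, for every bounded interval $I$,
\[
\sum_{z_j,z_k\in Q_I}\left(\frac{x_jx_k}{|z_j+\bar z_k|}\right)^d\le\kappa\sum_{z_j\in Q_I}x_j^d<\infty .
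\]
\item The set $\Omega$ lies within bounded hyperbolic distance of an interpolating sequence.
\end{enumerate}
\end{theorem}

The main point is that (1) forces the measure $\sum x_j^d\delta_{z_j}$ itself to satisfy (\ref{eq:boxd}). This is a combinatorial fact. In the next lemma and its proof all intervals belong to $\cD^0$. For a function $a\ge0$ on intervals and a family $\cV$ of intervals, write
\[
a[I]=\sum_{J\subset I}a(J),\qquad\cV[I]=\sum_{J\in\cV,\ J\subset I}|J|^d .
\]

\begin{lemma}\label{lem:rigid}
Let $\cW\subset\cD^0$ and $K\ge1$. Suppose that every finitely supported $a:\cW\to[0,\infty)$ with $a[I]\le|I|^d$ for all $I$ also satisfies
\begin{equation}\label{eq:tree}
\sum_{L\subset I}\frac{a[L]^2}{|L|^d}\le Ka[I]\qquad\mbox{for all }I .
\end{equation}
Then $\cW[I]\le C|I|^d$ for all $I$, where $C$ depends only on $K$.
\end{lemma}

\beginpf
Call a finite family $\cB\subset\cW$ of subintervals of $F$ a {\em $k$-block over $F$} if
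\begin{itemize}
\item $\cB[F]\ge|F|^d$, and $\cB[L]\le2|L|^d$ for all $L$;
\item each member of $\cB$ lies in at least $k$ intervals $L\subset F$ with $\cB[L]\ge|L|^d$.
\end{itemize}
Applying (\ref{eq:tree}) to $a(J)=\frac12|J|^d\chi_\cB(J)$ gives $\frac k4\cB[F]\le\frac K2\cB[F]$. So there are no $k$-blocks for $k>2K$.

Let $C_k$ be the supremum of $\cV[I]/|I|^d$ over all $I$ and all finite $\cV\subset\cW$ which contain no $k$-block over any $F\subset I$. It suffices to show that every $C_k$ is finite. Since $\{J\}$ is a $1$-block over $J$, we have $C_1=0$.

Suppose that $C_k<\infty$, and that the finite family $\cV$ contains no $(k+1)$-block over any $F\subset I$. Let $\cF$ be the finite set of those $F\subset I$ over which $\cV$ contains a $k$-block, and fix such a block $\cB_F$ for each $F\in\cF$.

\medskip
{\em Step 1. If $\cA\subset\cF$ is pairwise disjoint, then $\cA[L]\le|L|^d$ for all $L$.}

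Let $\cB=\bigcup_{F\in\cA}\cB_F$. If the claim fails, some $L\subset I$ strictly contains a member of $\cA$ and has $\cB[L]\ge|L|^d$. Take a minimal such $L$. An interval $L'\subsetneq L$ either strictly contains a member of $\cA$, or lies in one, or meets none. In each case $\cB[L']\le2|L'|^d$. Also $L\notin\cB$.

If a half $L'$ of $L$ has $\cB[L']\ge|L|^d$, let $\cB'$ consist of the members of $\cB$ in $L'$. Otherwise let it consist of all members of $\cB$ in $L$. Either way $|L|^d\le\cB'[L]\le2|L|^d$, and $\cB'$ is a union of whole blocks $\cB_F$ with $F\subsetneq L$. Thus $\cB'$ is a $(k+1)$-block over $L$, a contradiction.

\medskip
{\em Step 2. With $n_0=\lceil4K\rceil$, we have $\cF[I]\le2n_0|I|^d$.}

Let $\cA_1$ consist of the maximal members of $\cF$, let $\cA_2$ consist of the maximal members of $\cF\setminus\cA_1$, and so on. Fix $n$ and put
\[
a(J)=\frac12\sum_{F\in\cA_n}\frac{|F|^d}{\cB_F[F]}\,|J|^d\chi_{\cB_F}(J).
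\]
If $L$ lies in a member of $\cA_n$, then $a[L]\le|L|^d$ by the definition of a block. For other $L$ we have $a[L]=\frac12\cA_n[L]\le|L|^d$ by Step 1. So (\ref{eq:tree}) applies. For each $l\le n$, Cauchy--Schwarz and Step 1 give
\[
a[I]^2=\Big(\sum_{L\in\cA_l}a[L]\Big)^2\le|I|^d\sum_{L\in\cA_l}\frac{a[L]^2}{|L|^d}.
\]
Summing over $l$ we get $na[I]^2\le K|I|^da[I]$, that is, $\cA_n[I]=2a[I]\le2K|I|^d/n$.

The same argument applies to the members of $\cF$ inside any $F\in\cA_l$, with $F$ in place of $I$. Taking $n=n_0+1$ and summing over $F$ gives $\cA_{l+n_0}[I]\le\frac12\cA_l[I]$. Since $\cA_l[I]\le|I|^d$ for all $l$, Step 2 follows.

\medskip
{\em Step 3.} Choose a minimal $F\subset I$ over which $\cV$ contains a $k$-block, and delete all members of $\cV$ that lie in $F$. The definition of $C_k$ applies to both halves of $F$, so $\cV[I]$ decreases by at most $(1+2C_k)|F|^d$. Repeat with the remaining family for as long as possible. The chosen intervals are distinct members of $\cF$, and the final family contributes at most $C_k|I|^d$. By Step 2,
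\[
C_{k+1}\le C_k+2n_0(1+2C_k)<\infty .
\]
\endpf

\noindent{\bf Proof of Theorem \ref{thm:sets}:\quad}
We have $\re(z+\bar\zeta)^{-d}\ge\cos(d\pi/2)|z+\bar\zeta|^{-d}$. Hence, for finite measures $\nu$ with compact support in $\CC_+$,
\begin{equation}\label{eq:pos}
\cE(\nu)\lesssim\iint\frac{d|\nu|(z)\,d|\nu|(\zeta)}{|z+\bar\zeta|^d}\lesssim\cE(|\nu|).
\end{equation}
By Fatou's lemma the first inequality holds for all finite $\nu$.

(1) $\Rightarrow$ (3). The measures carried by $\Omega$ that satisfy (\ref{eq:boxd}) with a fixed $\kappa$ have uniformly bounded embedding norms. Otherwise we could choose such $\mu_n$ with squared norms at least $4^n$, and $\sum_{n\ge1}2^{-n}\mu_n$ would contradict (1).

Let $\cW=\{J\in\cD^0:T_J\cap\Omega\ne\emptyset\}$ and pick $\zeta_J\in T_J\cap\Omega$. If $a$ is finitely supported and $a[I]\le|I|^d$ on $\cD^0$, then $\mu=\sum a(J)\delta_{\zeta_J}$ has $\mu(Q_I)=a[I]$ for $I\in\cD^0$. It therefore satisfies (\ref{eq:boxd}) with $\kappa=4$. If $z,\zeta\in Q_L$, then $|L|\ge|z+\bar\zeta|/3$. Summing a geometric series and using (\ref{eq:pos}) and (\ref{eq:dual}), we find
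\[
\sum_{L\subset I}\frac{a[L]^2}{|L|^d}\lesssim\int_{Q_I}\int_{Q_I}\frac{d\mu(z)\,d\mu(\zeta)}{|z+\bar\zeta|^d}\lesssim\cE(\mu|_{Q_I})\lesssim a[I],
\]
uniformly in $a$ and $I$. Lemma \ref{lem:rigid} now gives $\cW[I]\lesssim|I|^d$.

The sets $T_J$, $J\in\cD^0$, partition $\CC_+$, and each contains a bounded number of the $z_j$. So $\sum x_j^d\delta_{z_j}$ satisfies (\ref{eq:boxd}), and by (1) it is an embedding measure. Applying (\ref{eq:dual}) and (\ref{eq:pos}) to finite sets of points $z_j\in Q_I$ proves (3).

(3) $\Rightarrow$ (4). By (\ref{eq:pos}) and Theorem \ref{thm:main}, $\sum x_j^d\delta_{z_j}$ is an embedding measure. By Theorem \ref{thm:int} the net is interpolating.

(4) $\Rightarrow$ (2). Let $(\zeta_j)$ be the interpolating sequence. Partition $\Omega$ into Borel sets $\Omega_j$, each within a fixed hyperbolic distance of $\zeta_j$. If $\mu$ is as in (2), then $\mu(\Omega_j)\lesssim(\re\zeta_j)^d$. Moreover $|z+\bar\zeta|\asymp|\zeta_j+\bar\zeta_k|$ on $\Omega_j\times\Omega_k$. For bounded $g$ of compact support put $c_j=\int_{\Omega_j}|g|\,d\mu$. Then (\ref{eq:pos}) gives
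\[
\cE(g\mu)\lesssim\cE\Big(\sum_jc_j\delta_{\zeta_j}\Big)\lesssim\sum_j\frac{c_j^2}{(\re\zeta_j)^d}\lesssim\int|g|^2d\mu,
\]
which is (\ref{eq:dual}).

(2) $\Rightarrow$ (1). This holds because (\ref{eq:test}) implies (\ref{eq:boxd}).
\endpf

\begin{remark}{\rm
A sector has the net $(2^j)_{j\in\ZZ}$, for which (3) is a geometric series. A Carleson square meeting the sector lies in a symmetric one of comparable size, so only $\lambda>0$ need be tested. Thus we recover Theorem \ref{thm:jpp}.

On the other hand, (1) fails for $\Omega=\{|y|<x\varphi(x)\}$ whenever the positive Borel function $\varphi$ is unbounded. Indeed, $\Omega$ then contains, for every $n$, the points $x+ijx$, $1\le j\le n$, for some $x$. This is incompatible with $\cW[I]\lesssim|I|^d$, since $d<1$.}
\end{remark}

The measures on $\{-\lambda_k\}$ that satisfy (\ref{eq:test}) all arise from control operators, because $|1-\lambda_k|^{-2}\le|1-\lambda_k|^{-2d}$. This gives the next corollary.

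\begin{corollary}\label{cor:weiss}
Let $0<\alpha<1$, and let $A$ be diagonal on $\ell^2$ with $\re\lambda_k<0$. The following are equivalent.
\begin{enumerate}
\item A scalar control operator $B$ is $L^2(t^\alpha dt)$-admissible whenever, for some $\kappa>0$,
\[
\|(\lambda-A)^{\alpha-1}B\|\le\kappa(\re\lambda)^{(\alpha-1)/2}\qquad(\lambda\in\CC_+).
\]
\item The set $\Omega=\{-\lambda_k\}$ satisfies condition (3), or equivalently (4), of Theorem \ref{thm:sets}.
\end{enumerate}
\end{corollary}

\begin{example}{\rm
Let $-\lambda_k=z_k=k^a+ik^b$ for $k\ge1$, where $a\ge0$ and $b\ge a+1$. Then the resolvent condition characterises admissibility if and only if
\[
(b-a)(1-\alpha)\ge1 .
\]
To see this, note that $|z_k-z_j|\ge k^b-j^b\ge k^{b-1}(k-j)$ for $j<k$, so the sequence is separated. If it is interpolating, then (\ref{eq:boxd}) gives $\sum_{k\le n}k^{ad}\lesssim n^{bd}$, which forces $(b-a)d\ge1$. Conversely, if $(b-a)d\ge1$, then
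\[
\sum_{j\le k}\frac{x_j^d}{|z_j+\bar z_k|^d}\le1+k^{(a-b+1)d}\sum_{l=1}^{k-1}l^{-d}\le1+\frac{k^{1-(b-a)d}}{1-d}\le1+\frac1\alpha,
\]
and (3) follows by symmetry in $j$ and $k$.

For instance, the damped Schr\"odinger equation $\partial_tf=i\partial_\xi^2f-f$ on $(0,\pi)$, with Dirichlet boundary conditions, has $\lambda_k=-1-ik^2$. Its semigroup is not analytic. The resolvent test is sufficient for all scalar control operators when $0<\alpha\le1/2$, and is not when $1/2<\alpha<1$.}
\end{example}

\section{Admissibility and the Carleson square condition}\label{sec:box}

We keep $q=2$, but now leave the support free and vary the weight. By (\ref{eq:lower}) and (\ref{eq:dual}), the condition
\begin{equation}\label{eq:box}
\mu(Q_I)\,V(1/|I|)\le\kappa\qquad\mbox{for all intervals }I
\end{equation}
is necessary for boundedness of $\LL:L^2_w\to L^2(\mu)$. For Zen weights it is also sufficient \cite[Theorem 2.4]{jpp13}. Put $v(t)=V(t)/t$. A {\em chain} is a finite sequence $0<t_1<\dots<t_n$ such that, for $2\le j\le n$,
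\[
V(t_j)\ge2V(t_{j-1}),\qquad v(t_j)\le\tfrac12v(t_{j-1}),\qquad v\le v(t_{j-1})\ \mbox{ on }[t_{j-1},t_j].
\]

\begin{theorem}\label{thm:box}
For a regular weight $w$ the following are equivalent.
\begin{enumerate}
\item The embedding $\LL:L^2_w\to L^2(\CC_+,\mu)$ is bounded for every positive Borel measure $\mu$ satisfying (\ref{eq:box}).
\item The number of terms in a chain is bounded.
\end{enumerate}
\end{theorem}

\beginpf
(2) $\Rightarrow$ (1). Take $\kappa=1$, so that $m\lesssim1$. Condition (\ref{eq:box}) passes to restrictions of $\mu$. By Theorem \ref{thm:main} and Lemma \ref{lem:loc}, it is therefore enough to prove $\cE_0(\mu)\lesssim\|\mu\|$ when the total mass $\|\mu\|$ is finite.

For $r\in2^\ZZ$ and $k\in\ZZ$ let
\[
E_{r,k}=\Big\{z:\ x\le r,\ \ 2^k\le\max_{[1/r,1/x]}v<2^{k+1}\Big\}.
\]
Let $\mu_{r,k}$ be the image of $\mu|_{E_{r,k}}$ under $z\mapsto y$. Then $\mu_r=\sum_k\mu_{r,k}$, and only indices with $2^{k+1}>v(1/r)$ occur. Cauchy--Schwarz with the summable weights $(v(1/r)/2^k)^{1/2}$ gives
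\begin{equation}\label{eq:split}
\cE_0(\mu)\lesssim\sum_k\sum_r\beta_{r,k}\,2^k\int_{H_r}|\hat\mu_{r,k}|^2dt,\qquad\beta_{r,k}=\frac{\sigma(1/r)}{(2^kv(1/r))^{1/2}} .
\end{equation}
We claim that, for every $k$ and every $S\subset2^\ZZ$,
\begin{equation}\label{eq:hardy}
\sum_{r\in S}2^k\int_{H_r}|\hat\mu_{r,k}|^2dt\lesssim\mu(E),\qquad E=\bigcup_{r\in S}E_{r,k}.
\end{equation}
If $z\in E_{r,k}$, then $1/r$ and $1/x$ lie in the same component of the open set $\{v<2^{k+1}\}$. Different components thus give disjoint parts of $E$, and we may assume that all $1/r$, $r\in S$, lie in one component.

For $z\in E$ let $x^*$ be the least $\xi\ge x$ with $v(1/\xi)\ge2^k$, and let $\mu^*$ be the image of $\mu|_E$ under $z\mapsto x^*+iy$. For $z\in E$ and $r\in S$ we have $z\in E_{r,k}$ exactly when $x^*\le r$. Hence $\mu_{r,k}=(\mu^*)_r$.

If $\mu^*(Q_I)>0$, let $\rho$ be the largest number in $(0,|I|]$ with $v(1/\rho)\ge2^k$. The points that are moved into $Q_I$ have $x\le\rho$. They are covered by at most $2|I|/\rho$ Carleson squares of side $\rho$, each of $\mu$-measure at most $2^{-k}\rho$ by (\ref{eq:box}). Thus $\mu^*(Q_I)\le2^{1-k}|I|$. Carleson's theorem for $H^2(\CC_+)$ now gives $\int_0^\infty|\widehat{\mu^*}|^2dt\lesssim2^{-k}\mu(E)$, and Lemma \ref{lem:loc}, for $\mu^*$ and the weight $1$, yields (\ref{eq:hardy}).

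Apply (\ref{eq:hardy}) to $S=\{r:\beta_{r,k}>\lambda\}$ and integrate in $\lambda$. Then (\ref{eq:split}) becomes
\[
\cE_0(\mu)\lesssim\int\Theta\,d\mu,\qquad\Theta(z)=\sum_k\sup_r\beta_{r,k}\chi_{E_{r,k}}(z).
\]
It remains to bound $\Theta$. Fix $z$, and for $0<t\le u_0:=1/x$ put
\[
s(t)=\max_{[t,u_0]}v,\qquad\phi(t)=ts(t)=\max_{0<\tau\le u_0}V(\tau)\min(1,t/\tau).
\]
Both functions are continuous, $s$ is non-increasing and $\phi$ is non-decreasing. If $z\in E_{r,k}$ and $t=1/r$, then $2^k\le s(t)<2^{k+1}$, and
\begin{equation}\label{eq:beta}
\beta_{r,k}\lesssim\frac{t\sigma(t)}{(\phi(t)V(t))^{1/2}}\lesssim1 .
\end{equation}

We use the standard discretisation of a quasi-concave function. Let $u_{j+1}$ be the largest $t<u_j$ with both $s(t)\ge2s(u_j)$ and $\phi(t)\le\frac12\phi(u_j)$. If there is none, put $u_{j+1}=0$ and stop. By monotonicity, one of the inequalities $s<2s(u_j)$ and $\phi>\frac12\phi(u_j)$ holds on the whole of $(u_{j+1},u_j]$.

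Consider the contribution to $\Theta(z)$ of those $r$ with $1/r\in(u_{j+1},u_j]$. In the first case at most two values of $k$ occur, so the contribution is $\lesssim1$. In the second case, by (\ref{eq:beta}) and (\ref{eq:reg}), it is at most a constant times
\[
\phi(u_j)^{-1/2}\int_0^{u_j}\sigma V^{-1/2}\,dt=2\big(V(u_j)/\phi(u_j)\big)^{1/2}\le2 .
\]

Finally, we count the intervals. If $u_{j+1}>0$, the maximum $s(u_{j+1})$ is attained at some $\tau_j\in[u_{j+1},u_j)$. There $v(\tau_j)=s(\tau_j)$ and $V(\tau_j)=\phi(\tau_j)$. Since $\tau_{j+2}<u_{j+2}<u_{j+1}\le\tau_j$, we get $v(\tau_{j+2})\ge2v(\tau_j)$ and $V(\tau_{j+2})\le\frac12V(\tau_j)$. So consecutive points $\tau_j$ of even index, arranged in increasing order, form a chain. By (2), the construction stops after a number of steps bounded independently of $z$. Hence $\Theta$ is bounded.

\medskip
(1) $\Rightarrow$ (2). Suppose that there are arbitrarily long chains. Let $C\ge2$ be an absolute constant, specified below. By keeping only every $l$th term, for a fixed large $l$, we obtain chains $t_1<\dots<t_n$ of any length with $V(t_j)\ge4CV(t_{j-1})$ and $v(t_j)\le v(t_{j-1})/(4C)$.

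Choose $M_j\in2^\ZZ$ with $M_j\le V(t_j)<2M_j$. For $j\ge2$ put $n_j=M_j/M_{j-1}$ and $\ell_j=1/(n_jt_{j-1})$. Then $n_j$ is an integer, and
\[
n_j\ge4,\qquad\ell_jt_j\ge\frac{v(t_{j-1})}{2v(t_j)}\ge2C .
\]
We build a Cantor set, starting from $[0,1/t_1)$. Each interval of generation $j-1$ is cut into $n_j$ cells of length $\ell_j$, and the initial segments of length $1/t_j$ of these cells form generation $j$. Let $\eta$ give mass $1/M_n$ to each left endpoint of generation $n$, and let $\mu$ be its image under $y\mapsto1/t_n+iy$. Each interval of generation $j$ has mass $1/M_j$, so
\begin{equation}\label{eq:cantor}
\eta(I)\le(2+|I|/\ell_j)/M_j\qquad\mbox{for every interval }I .
\end{equation}
If $t_{j-1}\le1/|I|\le t_j$, the third property of a chain gives
\[
\mu(Q_I)\le\frac4{V(t_j)}+\frac{2|I|}{v(t_{j-1})}\le\frac6{V(1/|I|)} .
\]
The bound $6/V(1/|I|)$ also holds for $|I|>1/t_1$, since $\|\mu\|=1/M_1$, and for $|I|<1/t_n$, since then $\mu(Q_I)=0$. So $\mu$ satisfies (\ref{eq:box}) with $\kappa=6$.

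For $1/\ell_j\le\tau\le t_j$ we have, with absolute constants,
\[
\int_0^\tau|\hat\eta|^2dt\asymp\frac{\tau\|\mu\|}{M_j}.
\]
The upper bound follows from (\ref{eq:gal}) and (\ref{eq:cantor}). For the lower bound, positivity of the Fej\'er kernel shows that the integral is $\gtrsim\tau\,(\eta\times\eta)\{|y-y'|\le1/\tau\}$, and this set contains all pairs lying in a common interval of generation $j$. We can therefore fix the absolute constant $C$ so that $\int_{\tau/C}^\tau|\hat\eta|^2dt\gtrsim\tau\|\mu\|/M_j$ for $C/\ell_j\le\tau\le t_j$. Multiplying by $\sigma(\tau)/\tau$, integrating in $\tau$ and using (\ref{eq:reg}), we get
\[
\int_{t_{j-1}}^{t_j}|\hat\eta|^2\sigma\,dt\gtrsim\frac{\|\mu\|}{M_j}\int_{C/\ell_j}^{t_j}\sigma\,dt\gtrsim\frac{\|\mu\|}{M_j}\int_{1/(4\ell_j)}^{t_j}\sigma\,dt .
\]
The second inequality uses (\ref{eq:reg}) and $t_j\ge2C/\ell_j$. As $1/(4\ell_j)\in[t_{j-1},t_j]$,
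\[
V\Big(\frac1{4\ell_j}\Big)\le\frac{v(t_{j-1})}{4\ell_j}=\frac{n_jV(t_{j-1})}4\le\frac{M_j}2 ,
\]
so the last integral is at least $M_j/2$. Since $|\hat\mu|\ge e^{-1}|\hat\eta|$ on $(0,t_n]$, summation over $j$ gives $\cE(\mu)\gtrsim(n-1)\|\mu\|$.

By (\ref{eq:dual}), the measures satisfying (\ref{eq:box}) with $\kappa=6$ have unbounded embedding norms. A convex combination of them, as in the proof of Theorem \ref{thm:sets}, violates (1).
\endpf

\begin{corollary}
Let $w$ be a regular weight whose chains have bounded length, and let $A$ be diagonal on $\ell^2$ with $\re\lambda_k<0$. A scalar control operator $B$ is $L^2_w$-admissible if and only if
\[
\sup_I\ \Big(\sum_{-\lambda_k\in Q_I}|b_k|^2\Big)\int_0^{1/|I|}\frac{dt}{w(t)}<\infty .
\]
\end{corollary}

\begin{example}{\rm
If $w$ is non-increasing, then $v$ is non-decreasing and every chain has one term. This recovers the Zen case. For $w(t)=1+t^2$ a chain has at most two terms. For $t^\alpha$ with $0<\alpha<1$, for $1+t$, and even for $\log(e+t)$, the function $v$ decreases to $0$ while $V\to\infty$, so there are chains of every length. Counterexamples for the classical Dirichlet space were known before; see \cite{steg} and the Cantor construction in \cite{ekmr}.}
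\end{example}

\begin{remark}{\rm
For finite sums $w=\sum t^{2n}w_n$ with Zen weights $w_n$, Kucik \cite[Theorem 2]{kucik1} proved the necessity of a condition equivalent to
\begin{equation}\label{eq:kucik}
\mu(Q_I)\le\kappa|I|\,w(1/|I|)\qquad\mbox{for all intervals }I,
\end{equation}
and left its sufficiency open; see also \cite[Section 4]{kucik2}. Put $V^*(t)=\sup_{s\le t}s\sigma(s)$. For any regular weight, (\ref{eq:kucik}) is sufficient for all measures if and only if $V\lesssim V^*$ and the chains have bounded length.

Indeed, (\ref{eq:box}) always implies (\ref{eq:kucik}). If $V\lesssim V^*$, the converse follows by applying (\ref{eq:kucik}) to the intervals containing $I$. Finally, the point masses $\delta_{1/t}/V^*(t)$ satisfy (\ref{eq:kucik}) with $\kappa=1$. If (\ref{eq:kucik}) is sufficient, their embedding norms are uniformly bounded, and (\ref{eq:lower}) gives $V\lesssim V^*$. The assertion now follows from Theorem \ref{thm:box}.}
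\end{remark}

\end{document}
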